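# A ONE-STEP ANALYSIS OF PERIODIC GAUSS–SOUTHWELL UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GASDU fine-tunes a model by selecting the $k$ largest gradient coordinates and reusing that mask for several steps. Its guarantee has two parts: a linear rate proportional to a gradient-retention factor $\alpha_t$, and a lower bound on $\alpha_t$ between refreshes. This note proves both at full strength and simplifies the second, longer argument. One orthogonal projection gives $\alpha_{t+1}\ge(1-L\gamma)^2\alpha_t$ whenever the mask is reused, without function values or the Polyak–Łojasiewicz (PL) condition. The resulting bound is never weaker than the original one, and the same argument gives a sharp rate over each refresh window. The first part, taken alone, already has a two-line classical proof, which I reproduce and do not improve.

## 1 INTRODUCTION

Sparse fine-tuning lowers the cost of adapting a large model by changing few weights at a time. Choosing those weights requires a full gradient, so it is economical to keep a mask for many steps. A convergence proof must then account for the mask becoming outdated.

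The GASDU paper (Anonymous, n.d.) does this with two theorems. Its Theorem 4.2 contracts the optimality gap by $1-\alpha_t\mu\gamma$ per step, and its Theorem 4.3 bounds $\alpha_t$ from below. Together they give the guarantee for the periodic method, called there the rate with reuse. Most of the work is in the second theorem. Its proof bounds gradient drift by path length, passes to squared step lengths by Cauchy–Schwarz, telescopes the loss, and applies PL. It then estimates the numerator and denominator of $\alpha_t$ separately.

The drift need not be estimated. Retention depends only on the line spanned by the gradient, so the new gradient may be replaced by the point of that line nearest to the old gradient. This point is no longer than the old gradient, which removes the denominator from the problem. A triangle inequality finishes the step.

**Scope.** The simplification concerns the retention bound, and through it the combined guarantee. I have not found a proof of the original Theorem 4.2 in isolation that is simpler than the classical one.

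## 2 RELATED WORK

*PL analyses* go back to Polyak (1963). The shortest argument I know inserts the update into the quadratic upper bound and applies PL (Karimi et al., 2016; Chewi, 2026, Theorem 3.6). Cortild & Ketels (2026) obtain a sharper rate for unmasked descent under global PL by a longer argument.

*Block and compressed methods* use the same template. Csiba & Richtárik (2017) treat arbitrary blocks through a proportion function, which equals $\alpha_t/L$ in the present setting. Beznosikov et al. (2023) analyze biased compressors, including Top-$k$ with its retention bound $k/d$.

*Multistep analyses* are closest to the argument here. Ghosh et al. (2026) use a recurrence to track the alignment of a reused guidance vector in a random subspace method. Descent inequalities involving geometric sums in $1-L\gamma$ appear for unmasked descent in Rotaru et al. (2024).

**Positioning of this note.** The projection used below is the standard reason that a small relative error in a vector causes a small change of direction, a fact familiar from inexact gradient methods. The contribution is to apply it to consecutive gradients of masked descent, whose difference is controlled by the *masked* gradient. This turns mask reuse into a multiplicative one-step inequality.

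## 3 METHOD

Identify the weights with a vector in $\mathbb R^d$, and write $P_t$ for the orthogonal projection $v\mapsto\Lambda^{(t)}\odot v$ given by the binary mask at step $t$. The update is

$$
W_{t+1}=W_t-\gamma h_t,\qquad h_t=P_tg_t,\qquad g_t=\nabla f(W_t).
$$

The retention factor is $\alpha_t=\|h_t\|^2/\|g_t\|^2$. If $g_t=0$, the iterates stay fixed from then on, and we set $\alpha_t=1$.

At a refresh, GASDU keeps the $k$ entries of $g_t$ of largest magnitude, so $\alpha_t\ge k/d$. It uses each mask for at most $M$ steps. The theorems below hold for any choice of masks.

## 4 THEORETICAL ANALYSIS

### 4.1 Convergence Analysis

Let $f$ be differentiable with global minimum value $f^*$, and put $\Delta_t=f(W_t)-f^*$. As in the GASDU paper, assume that $L,\mu>0$, that $0<\gamma\le1/L$, and that the iterates lie in a set $\mathcal S$ on which $f$ is $L$-smooth (Definition A.1) and satisfies

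$$
\|\nabla f(W)\|^2\ge2\mu\,\bigl(f(W)-f^*\bigr). \tag{PL}
$$

Write $c=1-L\gamma\in[0,1)$, with the convention $0^0=1$.

**Theorem 4.1 (Linear convergence; Theorem 4.2 of the GASDU paper).** *At every step,*

$$
\Delta_{t+1}\le(1-\alpha_t\mu\gamma)\Delta_t .
$$

*Hence $\Delta_t\le(1-\alpha\mu\gamma)^t\Delta_0$, where $\alpha=\inf_t\alpha_t$.*

The proof is in Appendix A.1.

### 4.2 Mask-Reuse Retention Analysis

**Theorem 4.2 (One-step retention).** *If $P_{t+1}=P_t$, then*

$$
\|h_{t+1}\|\ge c\,\|h_t\|\qquad\text{and}\qquad \alpha_{t+1}\ge c^2\alpha_t .
$$

*Of the assumptions on $f$, only the Lipschitz bound on $\nabla f$ is needed.*

**Rate with reuse.** Let $r$ be the latest refresh at or before $t$, and let $\tau=t-r$. The two theorems immediately give

$$
\alpha_t\ge c^{2\tau}\alpha_r,\qquad 
\Delta_{t+1}\le\bigl(1-\mu\gamma\,c^{2\tau}\alpha_r\bigr)\Delta_t. \tag{1}
$$

The first corollary gives the progress over a whole window. The second confirms that (1) contains the original guarantee.

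**Corollary 4.3 (Rate over a window).** *If the $n\ge0$ steps starting at $r$ use the same mask, then*

$$
\Delta_r-\Delta_{r+n}\ \ge\ \frac{1-c^{2n}}{2L}\,\|h_r\|^2\ \ge\ \frac{\mu}{L}\,\alpha_r(1-c^{2n})\,\Delta_r. \tag{2}
$$

**Corollary 4.4 (Theorem 4.3 of the GASDU paper).** *Let $[x]_+=\max\{x,0\}$ and*

$$
\rho_t=\frac{L}{\sqrt{2\mu}}\sqrt{\frac{\gamma\tau}{1-L\gamma/2}} .
$$

*Then $\rho_t\le L\sqrt{\gamma\tau/\mu}$ and*

$$
\alpha_t\ \ge\ \bigl[\sqrt{\alpha_r}-\rho_t\bigr]_+^2\ \ge\ \frac{\bigl[\sqrt{\alpha_r}-\rho_t\bigr]_+^2}{(1+\rho_t)^2}. \tag{3}
$$

*Either lower bound may replace $\alpha_t$ in the one-step inequality of Theorem 4.1. If $g_r\neq0$, both are at most the bound $c^{2\tau}\alpha_r$ in (1).*

The proofs are in Appendix A.2.

**Overall Interpretation.** A mask keeps a constant fraction of its initial retention for on the order of $1/(L\gamma)$ steps, whatever the PL constant. The original bound becomes zero once $\rho_t\ge\sqrt{\alpha_r}$, whereas the retention bound in (1) stays positive for every $\gamma<1/L$. For those stepsizes, GASDU satisfies $\inf_t\alpha_t\ge(k/d)\,c^{2(M-1)}>0$, so positivity of the infimum need not be assumed. At $\gamma=1/L$, inequality (2) still contracts the gap by a factor of at most $1-k\mu/(dL)$ per window.

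## 5 EXAMPLES

**Sharpness.** Take $f(W)=\frac L2\|W\|^2$, $\mu=L$, $k<d$, and $W_0=(1,\dots,1)$, so that $\alpha_0=k/d$. Each step multiplies the selected coordinates by $c$. While the first mask is in use,

$$
\frac{\Delta_n}{\Delta_0}=1-\alpha_0(1-c^{2n}),\qquad 
\frac{\alpha_n}{\alpha_0}=\frac{c^{2n}}{1-\alpha_0+\alpha_0c^{2n}} .
$$

Thus (2) holds with equality. Letting $k/d\to0$ shows that the dimension-free factor $c^2$ in Theorem 4.2 cannot be increased.

**The meaning of local smoothness.** Definition A.1 of the GASDU paper lists a Lipschitz bound and a quadratic upper bound, and treats them as equivalent. On a general set the first does not imply the second, and the convergence theorem is false under the first alone.

To see this, let $f(x)=x^2/2+b(x)$, where $b\ge0$ is smooth, equals $8$ on $[1.9,2.1]$, and vanishes outside $(1.5,2.5)$. On

$$
\mathcal S=(-\infty,1.5)\cup(1.9,2.1)\cup(2.5,\infty),
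$$

the derivative $f'(x)=x$ is $1$-Lipschitz and (PL) holds with $\mu=1/6$. With $\gamma=1/2$, the unmasked iterates $4,2,1,\dots$ stay in $\mathcal S$, yet $f(2)=10>8=f(4)$. I therefore keep both listed inequalities in the definition.

## 6 CONCLUSION

The guarantee for periodic Gauss–Southwell updates follows from two facts about a single step. The loss falls by at least $\frac\gamma2\|h_t\|^2$, and a reused mask keeps at least the fraction $(1-L\gamma)^2$ of its retention. The first fact is classical. The second replaces the multistep drift argument and gives a stronger bound under fewer assumptions.

## REFERENCES

Anonymous. GASDU: Gauss–Southwell dynamic update for efficient LLM fine-tuning. Manuscript under double-blind review, n.d.

Aleksandr Beznosikov, Samuel Horváth, Peter Richtárik, and Mher Safaryan. On biased compression for distributed learning. *Journal of Machine Learning Research*, 24, 2023.

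Sinho Chewi. Lectures on optimization. *arXiv:2605.07006*, 2026.

Daniel Cortild and Lucas Ketels. Exact worst-case rates for (proximal) gradient descent under a Polyak–Łojasiewicz inequality. *arXiv:2612.26582*, 2026.

Dominik Csiba and Peter Richtárik. Global convergence of arbitrary-block gradient methods for generalized Polyak–Łojasiewicz functions. *arXiv:1709.03014*, 2017.

Subhroshekhar Ghosh, Clement Z. Q. Ng, Pierre-Louis Poirion, and Akiko Takeda. Gradient descent with stochastic subspaces via persistence of memory. *arXiv:2609.18416*, 2026.

Hamed Karimi, Julie Nutini, and Mark Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *arXiv:1608.04636*, 2016.

Boris T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4):864–878, 1963.

Teodor Rotaru, François Glineur, and Panagiotis Patrinos. Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions. *arXiv:2406.17506*, 2024.

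## A DEFINITIONS AND PROOFS

### A.1 Convergence Analysis

**Definition A.1 ($L$-smoothness).** Smoothness on $\mathcal S$ means that, for all $x,y\in\mathcal S$,

$$
\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|,\qquad 
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2 .
$$

If the first inequality holds on $\mathbb R^d$, or on any convex set containing $\mathcal S$, the second follows by integrating along the segment from $x$ to $y$.

*Proof of Theorem 4.1 (the classical argument).* Since $\langle g_t,h_t\rangle=\|h_t\|^2=\alpha_t\|g_t\|^2$, the quadratic bound, $L\gamma\le1$, and (PL) give, in turn,

$$
\Delta_t-\Delta_{t+1}\ \ge\ \gamma\Bigl(1-\frac{L\gamma}2\Bigr)\|h_t\|^2\ \ge\ \frac\gamma2\,\alpha_t\|g_t\|^2\ \ge\ \alpha_t\mu\gamma\,\Delta_t . \tag{4}
$$

Hence $0\le\Delta_{t+1}\le(1-\alpha\mu\gamma)\Delta_t$. If the factor is nonnegative, iterate. If it is negative, every $\Delta_t$ is zero. □

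### A.2 Mask-Reuse Retention Analysis

*Proof of Theorem 4.2.* The case $g_t=0$ is trivial, so assume $g_t\ne0$. Let $P$ be the common mask and $B$ the closed ball of radius $L\gamma\|h_t\|$ about $g_t$. By the triangle inequality,

$$
\|Pz\|\ \ge\ \|Pg_t\|-\|z-g_t\|\ \ge\ c\,\|h_t\|\qquad\text{for all }z\in B.
$$

The Lipschitz bound puts $g_{t+1}$ in $B$, which proves the first claim.

Now let $z$ be the orthogonal projection of $g_t$ onto the span of $g_{t+1}$. It is at least as close to $g_t$ as $g_{t+1}$ is, so $z\in B$. It is also a multiple of $g_{t+1}$ with $\|z\|\le\|g_t\|$. Therefore

$$
c\,\|h_t\|\ \le\ \|Pz\|\ =\ \sqrt{\alpha_{t+1}}\,\|z\|\ \le\ \sqrt{\alpha_{t+1}}\,\|g_t\| .
$$

Divide by $\|g_t\|$ and square. □

*Proof of Corollary 4.3.* We have $\gamma(1-L\gamma/2)=(1-c^2)/(2L)$. By (4) and Theorem 4.2, step $r+j$ lowers the loss by at least $(1-c^2)c^{2j}\|h_r\|^2/(2L)$ for $0\le j<n$. Summing gives the first inequality in (2), and (PL) gives the second. □

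*Proof of Corollary 4.4.* The upper bound on $\rho_t$ follows from $1-L\gamma/2\ge1/2$. If $g_r=0$, then $\alpha_t=1$ and (3) is trivial. Otherwise put $\theta=c^\tau$. Then

$$
\alpha_r(1-\theta^2)\le L/\mu .
$$

This is immediate in the usual case $\mu\le L$. For any $\mu$, it follows from the first inequality in (2), because $\Delta_r-\Delta_t\le\Delta_r\le\|g_r\|^2/(2\mu)$.

On $[0,1]$, the nonnegative function $\varphi(a)=(1-a)/(1+a)$ satisfies

$$
\varphi(ab)=\frac{\varphi(a)+\varphi(b)}{1+\varphi(a)\varphi(b)}\le\varphi(a)+\varphi(b),
$$

so $\varphi(\theta)\le\tau\varphi(c)$. Consequently,

$$
\alpha_r(1-\theta)^2=\alpha_r(1-\theta^2)\,\varphi(\theta)\ \le\ \frac L\mu\cdot\frac{\tau L\gamma}{2-L\gamma}=\rho_t^2 .
$$

Together with (1), this gives $\sqrt{\alpha_t}\ge\theta\sqrt{\alpha_r}\ge\sqrt{\alpha_r}-\rho_t$. Taking positive parts and squaring proves (3) and the comparison with (1). Substitution into Theorem 4.1 is valid because $\Delta_t\ge0$. □
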